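# Bounding the Regret of Growing Adaptive Multi-Hyperplane Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Growing Adaptive Multi-hyperplane Machine (GAMM) copies and prunes hyperplanes while training them by Stochastic Gradient Descent (SGD). Its main guarantee is the regret bound of Djuric, Wang and Vucetic (2020, Theorem 2). We give a short proof that only tracks the size of the weights. It gives the published inequality for all parameter values when the number of copies is at most $p/(1-\beta)$, surely or in expectation. Here $p$ is the initial duplication probability and $\beta$ is its decay factor. The duplication rule as printed can make more copies than this. For that rule we prove the inequality in expectation whenever $4p(2+c)^2\ge 1$, where $c$ is the pruning constant. For every other pair $p>0$, $c\ge 0$ we give a counterexample, and we supply a corrected bound that holds for all parameters.

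## 1. Introduction

Linear Support Vector Machines are cheap to train, but one hyperplane per class is often too few. Multi-hyperplane Machines (Aiolli & Sperduti, 2005) give each class several. The Adaptive Multi-hyperplane Machine (AMM) of Wang et al. (2011) trains such models by SGD and prunes small weights. Djuric et al. (2020) added random duplication of weights to obtain GAMM. Their Theorem 2 bounds its average regret and is our subject. Their other two theorems concern the model class rather than the algorithm.

A common way to analyze such methods is to regard each modification of the model as an error in the gradient, and to carry these errors through the regret analysis of strongly convex SGD (Wang et al., 2010). Djuric et al. (2020) describe their proof in these terms: it adapts the pruning analysis of Wang et al. (2011), with a bound on the norm of the model as an intermediate step. We rely on their main text for this description, as their appendix was not available to us. We know of no other proof.

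In this paper we show that a norm bound alone is enough. We never track the distance to the optimum, invoke a subgradient inequality, or estimate a gradient error. Pruning costs nothing, because it can only reduce a norm. The resulting bound holds at each iteration separately and against every comparator. It is also accurate enough to show where the published statement needs a correction.

The individual devices are standard. Rescaling the iterates to remove the shrinkage factor is familiar from Pegasos (Shalev-Shwartz et al., 2011), and counting the growth of a squared norm per update goes back to the Perceptron (Novikoff, 1962). The duplication rule is an approximate counter (Morris, 1978; Flajolet, 1985). We solve a quadratic recursion for it by taking reciprocals, as in the textbook analysis of gradient descent (Nesterov, 2004). No result from these works is assumed.

## 2. Preliminaries and background

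In this section we fix the model, the algorithm, and the inequality to be proved.

### 2.1. Multi-hyperplane Machines

Let $(\mathbf x_t,y_t)\in\mathbb R^D\times\{1,\dots,M\}$, $t=1,\dots,T$, be the examples in the order presented, with $M\ge2$ and $\|\mathbf x_t\|\le1$. Djuric et al. (2020) state this normalization in their Theorem 3. It is implicit in their Theorem 2, whose bound does not depend on the scale of the data.

A model is a matrix $\mathbf W$ whose columns $\mathbf w_{i,j}$ are the weights of the classes $i$. Each class has infinitely many weights, of which finitely many are non-zero. Matrix norms are Frobenius norms. Given $\lambda>0$ and an index $z_t$ assigning a true-class weight to example $t$, the instantaneous objective is

$$
\mathcal L^{(t)}(\mathbf W)=\frac\lambda2\|\mathbf W\|^2+\max\Big(0,\;1+\max_{i\ne y_t,\;j}\mathbf w_{i,j}^\top\mathbf x_t-\mathbf w_{y_t,z_t}^\top\mathbf x_t\Big). \tag{1}
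$$

We call the second term the *loss*. Let $\mathbf W^*$ minimize the average of (1) over the training set.

### 2.2. Growing AMM (GAMM)

Training starts from $\mathbf W^{(1)}=\mathbf 0$. Call iteration $t$ *active* if $\mathbf W^{(t)}$ has positive loss on example $t$. The matrix $\mathbf W^{(t+1)}$ is obtained in three steps.

1. **Duplication.** If the iteration is active, toss a coin. On success, copy $\mathbf w_{y_t,z_t}$ into an unused column of its class.
2. **SGD step.** Multiply all weights by $1-1/t$. If the iteration is active, add $\mathbf x_t/(\lambda t)$ to $\mathbf w_{y_t,z_t}$ and subtract it from a highest-scoring wrong-class weight.
3. **Pruning.** If pruning is scheduled at iteration $t\ge2$, set to zero a set of smallest weights whose joint norm is at most $c/((t-1)\lambda)$. Here $c\ge0$, and we allow any schedule.

Let $d_k\in\{0,1\}$ be the outcome of the coin in the $(k+1)$-th active iteration. The *printed rule* starts with success probability $p\in[0,1]$ and multiplies it by $\beta\in(0,1)$ after each success:

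$$
\mathbb P(d_k=1\mid d_0,\dots,d_{k-1})=p_k,\qquad p_k=p\,\beta^{d_0+\dots+d_{k-1}}. \tag{2}
$$

This law does not depend on which iterations are active, so we may toss the whole sequence $d_0,d_1,\dots$ in advance.

### 2.3. The published regret bound

Write $h=p/(1-\beta)$, and define the average regret as

$$
R_T=\frac1T\sum_{t=1}^T\Big(\mathcal L^{(t)}(\mathbf W^{(t)})-\mathcal L^{(t)}(\mathbf W^*)\Big).
$$

Theorem 2 of Djuric et al. (2020) asserts that $R_T\le B_T$, where

$$
B_T=\frac{(2+c)^2(2+h)}{\lambda}+\frac{(2+c)^2(2+h)^2}{2T\lambda}\left(\frac{p(2\beta+3)}{(1-\beta)^2}+\ln T+1\right). \tag{3}
$$

Two points need care. First, $R_T$ is random, although the statement mentions no expectation. Second, $h=\sum_{k\ge0}p\beta^k$ bounds the expected number of copies if the probability decays after every *toss*, whereas in (2) it decays only after a *success*. We treat both rules.

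## 3. Theoretical analysis of GAMM

In this section we prove one deterministic inequality and deduce the regret bound from it.

### 3.1. A bound for every run

**Theorem 1.** *Let $t=n+1$, and suppose that $m$ of the first $n\ge0$ iterations are active. Then, for all coin outcomes and every model $\mathbf U$,*

$$
\lambda\Big(\mathcal L^{(t)}(\mathbf W^{(t)})-\mathcal L^{(t)}(\mathbf U)\Big)\le 4+\frac{S_t}{2},\qquad\text{where } S_t=\sum_{k=0}^{m-1}d_k\,\frac{k^2}{n^2}. \tag{4}
$$

*Proof.* Put $\mathbf V^{(s)}=\lambda(s-1)\mathbf W^{(s)}$. This cancels the factor $1-1/s$ in the SGD step. Thus an active iteration $s$ possibly copies a column of $\mathbf V$, then adds $\mathbf x_s$ to one column and subtracts it from another. The only other change to $\mathbf V$ is that pruning sets columns to zero.

After $k$ active iterations, every column of $\mathbf V$ therefore has norm at most $k$. The next active iteration raises $\|\mathbf V\|^2$ by at most $d_kk^2+2\big((k+1)^2-k^2\big)$. Summing over $k<m$ and using $m\le n$, we get

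$$
\|\lambda\mathbf w^{(t)}_{i,j}\|\le1\ \text{ for all } i,j,\qquad \|\lambda\mathbf W^{(t)}\|^2\le2+S_t .
$$

Both bounds also hold for $n=0$, since $\mathbf W^{(1)}=\mathbf 0$. The first shows that the loss is at most $1+2/\lambda$, so

$$
\lambda\mathcal L^{(t)}(\mathbf W^{(t)})\le\lambda+3+S_t/2 .
$$

Now let $\mathbf u$ be the assigned weight of $\mathbf U$, and let $\mathbf u'$ be any of its wrong-class weights. Keeping only these two columns in (1) and completing squares gives

$$
\lambda\mathcal L^{(t)}(\mathbf U)\ge\lambda+\tfrac12\|\lambda\mathbf u-\mathbf x_t\|^2+\tfrac12\|\lambda\mathbf u'+\mathbf x_t\|^2-\|\mathbf x_t\|^2\ge\lambda-1 .
$$

Subtracting proves (4). □

### 3.2. The regret bound

**Theorem 2.** *The following hold for all $\lambda$, $T$, $p$, $\beta$ and $c$.*

*(a) Under any duplication rule, a run that makes $N$ copies satisfies*

$$
R_T\le\frac{4+N/2}{\lambda}. \tag{5}
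$$

*Hence $R_T\le B_T$ whenever $N\le h$, and $\mathbb E R_T\le B_T$ whenever $\mathbb EN\le h$. The latter covers decay after every toss or every iteration.*

*(b) Under the printed rule (2),*

$$
\mathbb E R_T\le\frac1\lambda\left(4+\frac1{4(1-\beta)}\right). \tag{6}
$$

*Hence $\mathbb ER_T\le B_T$ whenever $4p(2+c)^2\ge1$.*

*Proof.* We average (4) over $t$, with $\mathbf U=\mathbf W^*$. Since $S_t\le N$, this gives (5).

For (6) we may assume $p>0$. Let $q_k=\mathbb Ed_k=\mathbb Ep_k$, a positive decreasing sequence. Since $p_{k+1}=p_k-(1-\beta)p_kd_k$ and $\mathbb Ep_k^2\ge q_k^2\ge q_kq_{k+1}$,

$$
q_k-q_{k+1}=(1-\beta)\,\mathbb Ep_k^2\ge(1-\beta)\,q_kq_{k+1}.
$$

So $1/q_k$ grows by at least $1-\beta$ at each step, and $kq_k\le1/(1-\beta)$. Extending the sum in (4) to all $k<n$ gives

$$
\mathbb ES_t\le\frac1{1-\beta}\sum_{k=0}^{n-1}\frac k{n^2}\le\frac1{2(1-\beta)},
$$

which proves (6). The comparisons with $B_T$ follow from $\lambda B_T\ge8+(2+c)^2h$. □

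Only the first term of (3) was used, so the second can be dropped. Moreover, the bounds (5) and (6) do not depend on pruning. The condition in (b) holds for every $c$ once $p\ge1/16$. At the settings used by Djuric et al. (2020), namely $p=0.2$, $\beta=0.99$ and $c=50$, the first term of (3) is $59{,}488/\lambda$, while (6) gives $29/\lambda$.

### 3.3. Online GAMM

The proof of Theorem 1 does not use how the two updated columns are chosen. Its lower bound on $\mathcal L^{(t)}(\mathbf U)$ holds for any choice of true-class weight. Hence (4)–(6) also hold for online GAMM, where $z_t$ selects the highest-scoring true-class weight and the loss is non-convex.

The batch algorithm periodically recomputes the assignments and resets $t$ to 1. Since $\mathbf V^{(1)}=\mathbf 0$ for any starting model, (4) also holds at every $t\ge2$ after such a restart.

## 4. Sharpness of the analysis

Theorem 2(b) has an expectation and a condition on $(p,c)$, neither of which appears in the published statement. The next theorem shows that no proof can remove them.

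**Theorem 3.** *Let $D=1$, $M=2$, $\lambda=2$, and $x_t=y_t=z_t=1$ for all $t$. Run GAMM with the printed rule, with $p>0$, and with any pruning schedule that skips the iterations $t\le c+1$. Then $\mathbb P(R_T>B_T)>0$ for all sufficiently large $T$, and*

$$
\liminf_{T\to\infty}\lambda\,\mathbb ER_T\ge\frac{\beta}{4(1-\beta)}. \tag{7}
$$

*In particular, if $4p(2+c)^2<1$ and $\beta$ is sufficiently close to 1, then $\mathbb ER_T>B_T$ for all sufficiently large $T$.*

We defer the proof to the Appendix, as Section 3 does not depend on it. For a numerical example, take $c=0$, $p=0.01$ and $\beta=0.99$. Then $\lambda B_T\to12$, while the right side of (7) is $24.75$.

Thus, for fixed $p>0$ and $c\ge0$, the printed rule satisfies $\mathbb ER_T\le B_T$ for all choices of the remaining parameters, data and pruning schedule if and only if $4p(2+c)^2\ge1$. The case $p=0$ is covered by Theorem 2(a). The corrected bound (6) needs no condition, and in this example it exceeds the asymptotic lower bound from (7) by only $17/(4\lambda)$.

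## 5. Conclusion

We derived the GAMM regret bound, with smaller constants, from the growth of one squared norm. For the printed duplication rule, we determined exactly which pairs $(p,c)$ make the published bound valid in expectation, and gave a replacement valid for all pairs. The argument is short because $B_T$ never falls below $8/\lambda$. A guarantee of that size follows from boundedness of the iterates and does not require them to approach the optimum.

## Appendix. Proof of Theorem 3

The weights of class 2 are never positive and some are zero, so their highest score is always 0. The first iteration is active and sets $w_{1,1}=1/\lambda$. Whenever $w_{1,1}=1/\lambda$, the loss is $1/2$ and the SGD step leaves $w_{1,1}$ unchanged. Pruning cannot delete this weight, since $c/(t-1)<1$ for $t>c+1$. Hence every iteration is active.

A copy made in iteration $k+1$ has value $k$ in the rescaled matrix $\mathbf V$ from the proof of Theorem 1, and no later SGD step changes that value. Pruning at iteration $t\ge2$ can delete only columns of $\mathbf V^{(t+1)}$ with norm at most $ct/(t-1)\le2c$. So every copy with $k>2c$ survives.

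Let $\mathbf U$ have $u_{1,1}=1/\lambda$ and all other weights zero. It has the same loss as $\mathbf W^{(t)}$ for $t\ge2$. All the functions $\mathcal L^{(t)}$ coincide, so $\mathbf W^*$ minimizes each of them. The first term of $R_T$ is therefore non-negative, and for $t=n+1\ge2$,

$$
\lambda\Big(\mathcal L^{(t)}(\mathbf W^{(t)})-\mathcal L^{(t)}(\mathbf W^*)\Big)\ge\frac{\lambda^2}2\Big(\|\mathbf W^{(t)}\|^2-\|\mathbf U\|^2\Big)\ge\frac12\sum_{2c<k<n}d_k\frac{k^2}{n^2}. \tag{8}
$$

The event $d_0=\dots=d_{T-1}=1$ has positive probability. On it, the right side of (8) is asymptotic to $n/6$, so $\lambda R_T\ge(1-o(1))\,T/12$. Since $B_T$ is bounded in $T$, the first claim follows.

For the expectation we use the usual first-moment identity for Morris's counter. By (2),

$$
\mathbb E\Big[\frac1{p_{k+1}}\,\Big|\,p_k\Big]=\frac{1-p_k}{p_k}+\frac{p_k}{\beta p_k}=\frac1{p_k}+\frac{1-\beta}\beta .
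$$

Jensen's inequality then gives

$$
\mathbb Ed_k=\mathbb Ep_k\ge\Big(\frac1p+k\,\frac{1-\beta}\beta\Big)^{-1},
$$

so $\liminf_k k\,\mathbb Ed_k\ge\beta/(1-\beta)$. Since $\sum_{2c<k<n}k/n^2\to1/2$, the expectation of the right side of (8) has lower limit at least $\beta/(4(1-\beta))$. Averaging over $t$ proves (7).

Finally, $\lambda B_T\to(2+c)^2(2+h)$. This limit is smaller than the right side of (7) exactly when

$$
4(2+c)^2\big(2(1-\beta)+p\big)<\beta .
$$

If $4p(2+c)^2<1$, this holds for all $\beta$ sufficiently close to 1. □
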